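\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}_\Theta}
\newcommand{\toP}{\overset{\Prob}{\longrightarrow}}
\newcommand{\tolaw}{\overset{\mathrm{law}}{\longrightarrow}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{Vector-valued Generalised Ornstein--Uhlenbeck Processes:
Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Langevin equation $dU_t=-\Theta U_t\,dt+dG_t$, with stationary increment
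noise $G$, describes every continuous stationary process in $\R^n$. This is a
theorem of Voutilainen, Viitasaari, Ilmonen, Torres and Tudor, who also
estimated $\Theta$ through an algebraic Riccati equation and obtained the
consistency and the limit law of the estimator. Their proofs use a matrix
Lamperti transform, a uniqueness theorem from control theory, and a
perturbation theorem for Riccati equations. We prove the same results without
these tools. The characterisation follows from variation of constants. For
the estimator, testing the Riccati equation on one generalised eigenvector
shows that its positive solution is both unique and non-degenerate, and the
implicit function theorem then gives the asymptotics.
\end{abstract}

\section{Introduction}

This note concerns the $n$-dimensional Langevin equation
\begin{equation}\label{langevin}
dU_t=-\Theta U_t\,dt+dG_t,\qquad t\in\R,
\end{equation}
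in which the matrix $\Theta$ is positive definite and the noise $G$ has
stationary increments.

For Brownian noise, the stationary solution is the Ornstein--Uhlenbeck
process. In dimension one, Barndorff-Nielsen and Basse-O'Connor \cite{BB}
constructed a stationary solution for every integrable noise, and Viitasaari
\cite{Vii} showed that each continuous stationary process solves
\eqref{langevin} for a suitable $G$. Voutilainen, Viitasaari, Ilmonen, Torres
and Tudor \cite{VVITT} proved this characterisation in every dimension. They
went on to derive a continuous-time algebraic Riccati equation (CARE) for
$\Theta$, to define an estimator by it, and to prove consistency and a limit
theorem. Later work covers discrete time \cite{Vou}, random fields
\cite{VouF,VIV} and Vasicek-type models \cite{ILRSV}.

The proofs of the characterisation in \cite{Vii,VVITT,Vou} pass through
self-similar processes. The stationary process is sent to its Lamperti
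transform, the noise is built from that transform, and uniqueness of the
noise receives a separate argument. The analysis of the estimator in
\cite{VVITT} rests on two imported results: the existence, uniqueness and
stability theorem for stabilisable and detectable CAREs \cite{Kuc,Won}, and
Sun's perturbation theorem \cite{Sun}. These are followed by a term-by-term
expansion in Kronecker products.

Our purpose is to give short, self-contained proofs of all four general
theorems of \cite{VVITT}, namely Theorems 2.3, 2.5, 2.9 and 2.12 there.
(Numbers in \cite{VVITT,Vou} refer to the arXiv versions.) Two observations
do the work. First, \eqref{langevin} is itself a formula for $G$ in terms of
$U$, and it shows at once that the noise exists, is unique and has stationary
increments. Secondly, on a generalised eigenvector the CARE becomes a scalar
quadratic equation, and this yields the only two facts about the CARE that
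are needed. Beyond basic probability, we use only the spectral theorem for
symmetric matrices and the implicit function theorem. We do not revisit the
Gaussian examples of \cite{VVITT}.

Several ingredients are borrowed. Variation of constants and the moment bound
in Subsection \ref{pf:care} are used in \cite{BB}. The boundary condition
\eqref{boundary} and the truncation argument for stationarity appear in
discrete time in \cite[Theorem 2.4]{Vou} and its proof. The covariance
computation leading to the CARE is that of \cite{VVITT}. Applying the
implicit function theorem to a Riccati equation is an idea found in Delchamps
\cite{Del}, and comparing positive matrices through generalised eigenvalues
is familiar from the study of Riccati flows in Thompson's metric, see
\cite{GQ}.

Section \ref{sec:main} fixes the setting and states the theorems. The lemma
that replaces the Riccati theory is stated in Subsection \ref{sub:unique},
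and Subsection \ref{sub:mode} explains in which sense the improper integrals
must be taken. Section \ref{sec:proofs} contains the proofs.

\section{Multidimensional Langevin equations and estimation of the drift}
\label{sec:main}

Let $S^n$ be the space of real symmetric $n\times n$ matrices. We write $A>0$
or $A\geq0$ when $A\in S^n$ is positive definite or semidefinite, and
$\|\cdot\|$ for the Euclidean norm and its operator norm. As in \cite{VVITT},
the processes $U$ and $G$ have continuous paths, $G_0=0$, and stationarity is
strict. The noise has stationary increments if
$G^h=(G_{h+t}-G_h)_{t\in\R}$ has the law of $G$ for every $h\in\R$. Equation
\eqref{langevin} is meant pathwise, so it says that
\begin{equation}\label{noise}
G_t=U_t-U_0+\Theta\int_0^tU_s\,ds,\qquad t\in\R.
\end{equation}
Integrals against $G$ are defined by parts,
\begin{equation}\label{parts}
\int_s^te^{\Theta u}\,dG_u
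=e^{\Theta t}G_t-e^{\Theta s}G_s-\Theta\int_s^te^{\Theta u}G_u\,du,
\end{equation}
and $\int_{-\infty}^te^{\Theta u}\,dG_u$ is their limit in probability as
$s\to-\infty$ (see Subsection \ref{sub:mode}).

\begin{defi}
The class $\GG$ consists of the stationary increment processes $G$ with
$G_0=0$ for which $\int_{-\infty}^0e^{\Theta s}\,dG_s$ exists as a finite
random vector.
\end{defi}

\begin{theorem}\label{thm:char}
Fix $\Theta>0$. A continuous process $U$ in $\R^n$ is stationary if and only
if, for some $G\in\GG$, it is the unique solution of \eqref{langevin} with
\begin{equation}\label{initial}
U_0=\int_{-\infty}^0e^{\Theta s}\,dG_s.
\end{equation}
In this case $U$ determines $G$, and
\begin{equation}\label{solution}
U_t=e^{-\Theta t}\int_{-\infty}^te^{\Theta s}\,dG_s,\qquad t\in\R.
\end{equation}
\end{theorem}

For the next three theorems, let $G$ be a centred stationary increment process
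with
\begin{equation}\label{moment}
\sup_{s\in[0,1]}\E\|G_s\|^2<\infty.
\end{equation}
We check in Subsection \ref{pf:care} that $G\in\GG$ and that the process $U$
in \eqref{solution} is centred and square integrable. Put
$\gamma(s)=\E[U_sU_0^\top]$, so that $\gamma(-s)=\gamma(s)^\top$. For
$t\geq0$ let
\begin{equation}\label{coef}
\begin{gathered}
B=\int_0^t\bigl(\gamma(s)-\gamma(s)^\top\bigr)\,ds,\qquad
C=\int_0^t\!\int_0^t\gamma(s-u)\,du\,ds,\\
D=\cov(G_t)-\cov(U_t-U_0)=\cov(G_t)+\gamma(t)+\gamma(t)^\top-2\gamma(0).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:care}
For each $t\geq0$,
\begin{equation}\label{care}
B^\top\Theta+\Theta B-\Theta C\Theta+D=0.
\end{equation}
\end{theorem}

Now fix $t$ and regard $\cov(G_t)$ as known. Let $\hat\gamma_T$ be an
estimator of $\gamma$ on $[0,t]$. We use the convention
$\hat\gamma_T(-s)=\hat\gamma_T(s)^\top$ for $s\in[0,t]$, which is implicit in
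\cite{VVITT}; in particular, $\hat\gamma_T(0)$ is symmetric. Substituting
$\hat\gamma_T$ for $\gamma$ in \eqref{coef} gives a matrix $\hat B_T$ and
symmetric matrices $\hat C_T,\hat D_T$.

\begin{defi}
If the equation $\hat B_T^\top A+A\hat B_T-A\hat C_TA+\hat D_T=0$ has exactly
one solution $A\geq0$, we call it $\hat\Theta_T$. Otherwise $\hat\Theta_T=0$.
\end{defi}

\begin{theorem}\label{thm:cons}
If $C,D>0$ and $\sup_{s\in[0,t]}\|\hat\gamma_T(s)-\gamma(s)\|\toP0$ as
$T\to\infty$, then $\hat\Theta_T\toP\Theta$.
\end{theorem}

\begin{rem}\label{rem:cons}
As in \cite[Remark 2.10]{VVITT}, it is enough that $\hat\gamma_T\to\gamma$ in
probability in the norm of $L^1[0,t]$ and at the two points $0$ and $t$. If
the hypothesis holds almost surely, so does the conclusion.
\end{rem}

\begin{theorem}\label{thm:limit}
Let $l(T)\to\infty$ be a rate function. Suppose that
$l(T)\vect(\hat\gamma_T-\gamma)\tolaw X$ in the space of continuous functions
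$[0,t]\to\R^{n^2}$ with the uniform norm. Let $x\mapsto\tilde x$ be the
permutation of coordinates that sends $\vect(M)$ to $\vect(M^\top)$.
\begin{itemize}
\item[(1)] We have
\[
l(T)\vect(\hat C_T-C,\hat B_T-B,\hat D_T-D)\tolaw L_1(X):=
\begin{bmatrix}
\int_0^t(t-s)(X_s+\tilde X_s)\,ds\\[2pt]
\int_0^t(X_s-\tilde X_s)\,ds\\[2pt]
X_t+\tilde X_t-2X_0
\end{bmatrix}.
\]
\item[(2)] If $C,D>0$, then
\[
l(T)\vect(\hat\Theta_T-\Theta)\tolaw L_2(L_1(X)).
\]
The linear map $L_2:\R^{3n^2}\to\R^{n^2}$, given in \eqref{Ltwo}, is
determined by $\Theta$, $t$ and the covariance function of $G$.
\end{itemize}
\end{theorem}

\begin{rem}
The third block of $L_1$ is printed with the opposite sign in the arXiv
version of \cite{VVITT}. The sign above is the one that \eqref{coef} gives,
and it agrees with the restatement in \cite[Theorem 2.32]{Vou}.
\end{rem}

\subsection{On uniqueness and non-degeneracy in \eqref{care}}
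\label{sub:unique}

For a triple $a=(C,B,D)$ in $\mathcal A=S^n\times\R^{n\times n}\times S^n$,
define $R_a:S^n\to S^n$ by
\[
R_a(A)=B^\top A+AB-ACA+D.
\]
This expression is linear in $a$. All we need to know about the CARE is the
following.

\begin{lemma}\label{lem:key}
Let $a=(C,B,D)\in\mathcal A$ with $C\geq0$ and $D>0$, and let $A>0$ satisfy
$R_a(A)=0$. Then the derivative of $R_a$ at $A$ is invertible, and $R_a$ has
no other positive semidefinite zero.
\end{lemma}

Both conclusions are classical \cite{Kuc,Won}. We prove them directly, by a
single computation. A general existence theorem is not required, because the
model supplies the zero $\Theta$ and only nearby coefficients matter.

\subsection{On the convergence of the integral in \eqref{initial}}
\label{sub:mode}

Convergence in probability is what the proof in \cite[Lemma 3.5]{VVITT}
establishes, and it is written into the definition of $\GG$ in
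\cite[Definition 2.19]{Vou}. However, equation (4) of \cite{VVITT} describes
the improper integral by an almost sure limit, with the boundary term at
$-\infty$ omitted. The next proposition shows that our definition includes
that one, and that Theorem \ref{thm:char} would be false if almost sure
limits were demanded. It is not used in the proofs of the theorems.

\begin{prop}\label{prop:mode}
\begin{itemize}
\item[(1)] Let $G$ have stationary increments, and suppose that the limit
$K=\lim_{r\to\infty}\int_{-r}^0e^{\Theta s}G_s\,ds$ exists almost surely.
Then $G\in\GG$ and $\int_{-\infty}^0e^{\Theta s}\,dG_s=-\Theta K$.
\item[(2)] For $n=1$ there is a continuous stationary $U$ such that, for $G$
given by \eqref{noise}, both $\int_{-r}^0e^{\Theta s}\,dG_s$ and
$\int_{-r}^0e^{\Theta s}G_s\,ds$ are almost surely unbounded as $r\to\infty$.
\end{itemize}
\end{prop}

\section{Proofs}\label{sec:proofs}

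The first three subsections treat the characterisation, the CARE and the
estimator. The last one proves Proposition \ref{prop:mode}.

\subsection{Proof of Theorem \ref{thm:char}}

Equation \eqref{noise} holds exactly when $Y=U-G$ is continuously
differentiable with $Y'=-\Theta(Y+G)$, that is, with
$(e^{\Theta t}Y_t)'=-\Theta e^{\Theta t}G_t$. Hence there is exactly one
solution for each initial value, and by \eqref{parts} it satisfies
\begin{equation}\label{voc}
e^{\Theta t}U_t-e^{\Theta s}U_s=\int_s^te^{\Theta u}\,dG_u,\qquad s\leq t.
\end{equation}
Taking $t=0$, we see that the integral in \eqref{initial} exists and equals
$U_0$ if and only if
\begin{equation}\label{boundary}
e^{\Theta s}U_s\toP0\qquad\text{as }s\to-\infty.
\end{equation}
In that case, letting $s\to-\infty$ in \eqref{voc} gives \eqref{solution}.

Suppose that $U$ is stationary. The only possible noise is the process $G$
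defined by \eqref{noise}. The same formula applied to $U_{h+\cdot}$ produces
$G^h$, so $G$ has stationary increments. Moreover, $e^{\Theta s}U_s$ has the
law of $e^{\Theta s}U_0$, which tends to $0$ as $s\to-\infty$. Thus
\eqref{boundary} holds, and therefore $G\in\GG$ and \eqref{initial} holds.

Conversely, let $U$ be the solution with $G\in\GG$ and initial value
\eqref{initial}. For $r>0$, \eqref{voc} gives
\[
V^r_t:=U_t-e^{-\Theta r}U_{t-r}=\int_{t-r}^te^{\Theta(u-t)}\,dG_u.
\]
Replacing $G$ by $G^h$ on the right produces $V^r_{t+h}$, so the process
$V^r$ is stationary. By \eqref{boundary}, $V^r_t\toP U_t$ as $r\to\infty$ for
each $t$. The finite-dimensional distributions of $U$ are thus limits of
shift-invariant ones, and $U$ is stationary. \qed

\subsection{Proof of Theorem \ref{thm:care}}\label{pf:care}

The variable $G_s$ is a sum of at most $1+|s|$ increments over intervals of
length at most one. By \eqref{moment}, its norm in $L^2(\Prob)$ is therefore
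$O(1+|s|)$, and that of $e^{\Theta s}G_s$ decays exponentially as
$s\to-\infty$. So \eqref{parts} converges in $L^2(\Prob)$. It follows that
$G\in\GG$ and that
\begin{equation}\label{Ltworep}
U_t=G_t-\Theta\int_{-\infty}^te^{\Theta(s-t)}G_s\,ds
\end{equation}
is centred and square integrable.

Put $J=\int_0^tU_s\,ds$. By Fubini's theorem, $\E[JJ^\top]=C$ and
\[
\E[(U_t-U_0)J^\top]=\int_0^t\bigl(\gamma(t-s)-\gamma(-s)\bigr)\,ds=B.
\]
Taking covariances in $G_t=(U_t-U_0)+\Theta J$ gives
$D=B\Theta+\Theta B^\top+\Theta C\Theta$. Since $B^\top=-B$, this is
\eqref{care}. \qed

\subsection{Proofs of Theorem \ref{thm:cons} and Theorem \ref{thm:limit}}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $\Phi=B-CA$ and $L(M)=\Phi^\top M+M\Phi$ for $M\in S^n$. From $R_a(A)=0$
we get
\[
R_a(A+M)=L(M)-MCM,\qquad L(A)=-ACA-D.
\]
In particular, $L$ is the derivative of $R_a$ at $A$.

Let $M\in S^n$ be non-zero. The symmetric matrix $A^{-1/2}MA^{-1/2}$ has a
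real eigenvector $w$ with eigenvalue $\mu\neq0$, and $v=A^{-1/2}w$ satisfies
$Mv=\mu Av$. Write $c=v^\top ACAv\geq0$ and $d=v^\top Dv>0$. Then
\[
v^\top L(M)v=2(\Phi v)^\top Mv=\mu\,v^\top L(A)v=-\mu(c+d)\neq0.
\]
Hence $L:S^n\to S^n$ is injective, and so invertible. If also $A+M\geq0$,
then $1+\mu\geq0$, because $v^\top(A+M)v=(1+\mu)v^\top Av$. Therefore
\[
v^\top R_a(A+M)v=-\mu(c+d)-\mu^2c=-\mu\bigl(d+(1+\mu)c\bigr)\neq0.\qedhere
\]
\end{proof}

From here on, $a=(C,B,D)$ is the triple \eqref{coef} and
$\hat a_T=(\hat C_T,\hat B_T,\hat D_T)$. With $f=\hat\gamma_T-\gamma$, the
definitions give
\begin{equation}\label{errors}
\begin{aligned}
\hat C_T-C&=\int_0^t(t-s)\bigl(f(s)+f(s)^\top\bigr)\,ds,\\
\hat B_T-B&=\int_0^t\bigl(f(s)-f(s)^\top\bigr)\,ds,\\
\hat D_T-D&=f(t)+f(t)^\top-2f(0).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cons} and Remark \ref{rem:cons}]
The polynomial map $(b,A)\mapsto R_b(A)$ from $\mathcal A\times S^n$ to $S^n$
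vanishes at $(a,\Theta)$ by Theorem \ref{thm:care}. Its derivative $L$ with
respect to $A$ is invertible there by Lemma \ref{lem:key}. The implicit
function theorem provides an open neighbourhood $N$ of $a$ and a smooth map
$\psi:N\to S^n$ with
\[
\psi(a)=\Theta,\qquad R_b(\psi(b))=0\quad\text{for }b\in N.
\]
Since $\Theta,C,D>0$, we may shrink $N$ so that $\psi(b)$ and the first and
third components of $b$ are positive definite for all $b\in N$. By Lemma
\ref{lem:key} again, $\psi(b)$ is then the only positive semidefinite zero of
$R_b$. Consequently
\begin{equation}\label{plugin}
\hat\Theta_T=\psi(\hat a_T)\qquad\text{whenever }\hat a_T\in N.
\end{equation}
By \eqref{errors}, the hypotheses give $\hat a_T\to a$, in probability or
almost surely as the case may be. The claims follow from \eqref{plugin} and
the continuity of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
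Formula \eqref{errors} says that $\vect(\hat a_T-a)=L_1(\vect f)$, and $L_1$
is linear and bounded for the uniform norm. The continuous mapping theorem
gives (1).

For (2), item (1) and $l(T)\to\infty$ imply that $\hat a_T\toP a$ and
$l(T)\|\hat a_T-a\|^2\toP0$. By \eqref{plugin} and Taylor's formula,
\begin{equation}\label{delta}
l(T)(\hat\Theta_T-\Theta)-\psi'(a)\bigl[l(T)(\hat a_T-a)\bigr]\toP0.
\end{equation}
Differentiating $R_b(\psi(b))=0$ at $b=a$ shows that
$\psi'(a)h=-L^{-1}R_h(\Theta)$ for $h\in\mathcal A$, where
$L(M)=(B-C\Theta)^\top M+M(B-C\Theta)$. For an arbitrary triple $h$ of
$n\times n$ matrices, let $\pi h\in\mathcal A$ be obtained by taking the
symmetric parts of the first and third components, and set
\begin{equation}\label{Ltwo}
L_2(\vect h)=-\vect\bigl(L^{-1}R_{\pi h}(\Theta)\bigr).
\end{equation}
As $\pi$ fixes $\hat a_T-a$, the convergence in (2) follows from item (1),
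\eqref{delta} and Slutsky's lemma. Finally, $L_2$ involves only $\Theta$, $B$
and $C$. By \eqref{coef} and \eqref{Ltworep}, these are determined by
$\Theta$, $t$ and the covariance function of $G$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mode}}

(1) The matrix $Q=\int_0^1e^{\Theta u}\,du$ is positive definite, and
\[
\int_s^{s+1}e^{\Theta u}G_u\,du
=Qe^{\Theta s}G_s+e^{\Theta s}\int_0^1e^{\Theta u}G^s_u\,du.
\]
Let $s\to-\infty$. The left side tends to $0$ because $K$ exists. The last
term tends to $0$ in probability, because the law of the integral in it does
not depend on $s$. Hence $e^{\Theta s}G_s\toP0$, and the claim follows from
\eqref{parts}.

(2) Let $(\xi_k)_{k\in\mathbb Z}$ be independent with
$\Prob(\xi_k>e^{x^2})=1/x$ for $x\geq1$. Let $\eta$ be uniform on $[0,1]$ and
independent of them, and let $\varphi\geq0$ be a continuous function on $\R$
with support in $[0,1]$ and integral one. Put
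\[
U_t=\sum_{k\in\mathbb Z}\xi_k\,\varphi(t+k+\eta).
\]
This process is continuous. It is stationary, being a uniform random shift of
a process whose law is invariant under integer shifts. For $k\geq1$, the
$k$th summand is supported in $[-k-1,-k+1]$, has integral $\xi_k$, and has
maximum at least $\xi_k$. By the second Borel--Cantelli lemma, almost surely
$\xi_k>e^{k^2}$ for infinitely many $k\geq1$. Hence $e^{-\Theta r}U_{-r}$ and
$e^{-\Theta r}\int_{-r}^0U_s\,ds$ are almost surely unbounded as
$r\to\infty$. This proves the claim, since \eqref{voc}, \eqref{parts} and
\eqref{noise} give
\begin{align*}
\int_{-r}^0e^{\Theta s}\,dG_s&=U_0-e^{-\Theta r}U_{-r},\\
-\Theta\int_{-r}^0e^{\Theta s}G_s\,ds
&=U_0-e^{-\Theta r}\Bigl(U_0+\Theta\int_{-r}^0U_s\,ds\Bigr).
\tag*{$\square$}
\end{align*}

\end{document}
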